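# Online Selection with Accept-to-Reject Changes: Near-Optimal Rates on Adversarial Streams from Feedback on Selected Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening a stream of candidates while limiting false discoveries is a basic task in drug discovery and recruitment. Online conformal selection with *Accept-to-Reject Changes* (ARC) makes selections irreversible and keeps the other candidates on a waitlist, but it requires exchangeable data. We show that the waitlist can take the place of that assumption, provided the outcomes of selected candidates are revealed within $\Delta$ timesteps.

For any class of rules of VC dimension $d$, we construct an ARC procedure with the following high-probability guarantee on every adaptively chosen stream. At all timesteps $t$ and within every rule, false selections exceed their nominal allowance by at most $\tilde O(\sqrt{dt})$. The regret in false-discovery surplus against the best rule in hindsight is $\tilde O(\sqrt{dt}+\Delta)$. The procedure runs in polynomial time given an exact weighted classification oracle. Whenever the stream ends, polylogarithmically many further rounds match the number of true selections of the best rule meeting the nominal level, again up to additive terms of order $\tilde O(\sqrt{dt})$.

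The regret rate $\sqrt{dt}$ cannot be improved even for i.i.d. data. Under a fixed limit on waiting time, worst-case regret is linear even for thresholds on one score.

## 1 Introduction

Many scientific and industrial pipelines must choose which candidates deserve a costly evaluation. *Conformal selection* (Jin & Candès, 2023) does this with false discovery rate (FDR) control for any predictive model. Liu et al. (2025) brought it to streams through the online Benjamini–Hochberg (BH) procedure of Fischer et al. (2024). Their method, OCS-ARC, never withdraws a selection but may return to a candidate it skipped.

Its guarantee needs the stream to be exchangeable with a calibration set. Liu et al. point out that it does not cover distribution shift, and trace this to the absence of feedback. Their motivating applications do, however, supply one kind of feedback:

- In drug discovery, a selected compound is assayed, while the others stay untested in the library.
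- In recruitment, a selected applicant is interviewed, while the others stay on a waitlist.

Feedback alone does not solve the problem. With immediate decisions, worst-case regret is governed by the Littlestone dimension (Raman et al., 2024), which is infinite even for thresholds on a real-valued score.

In this work, we show that feedback together with the ARC property does solve it, up to unavoidable additive terms. We propose *Rescreening with Accept-to-Reject Changes* (**RS-ARC**), which attains on adversarial streams, up to logarithmic factors, the regret rate that is optimal for i.i.d. streams. It does so at all timesteps simultaneously, for every VC class, and in polynomial time given a weighted classification oracle (Theorem 4). Its early commitments cost almost nothing: when the stream stops, they can be completed to a set nearly as powerful as the best valid rule chosen with all outcomes known (Theorem 7). Lower bounds show that the rates are nearly sharp and that long waiting times are necessary (Theorems 8 and 9).

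## 2 Preliminary

**Problem setup.** At timestep $t$, a candidate arrives with visible information $X_t\in\mathcal X$ and a hidden null indicator $Z_t\in\{0,1\}$. For example, $Z_t=\mathbb 1\{Y_t\le c_t\}$, or $Z_t$ indicates that a multivariate response misses a target region. An adversary chooses $(X_t,Z_t)$ knowing the whole past, including the procedure's past random draws. The pair does not change afterwards.

**Definition 1.** An *ARC procedure with feedback delay* $\Delta\ge1$ outputs nested sets $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$ with $\mathcal R_t\subseteq[t]=\{1,\dots,t\}$. If candidate $i$ is selected at timestep $t$, the procedure may use $Z_i$ from timestep $t+\Delta$ onward. It sees no other outcomes. The *waitlist* is $\mathcal W_t=[t]\setminus\mathcal R_t$.

For a vector $y$ and an index set $S$, write $y(S)=\sum_{i\in S}y_i$. We identify scalars with constant vectors. The false discovery proportion is $\mathrm{FDP}(S)=Z(S)/\max(1,|S|)$, and the number of true selections is $\mathrm{TP}(S)=|S|-Z(S)$.

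**Selection rules.** Let $\mathcal G$ be a class of subsets of $\mathcal X$ with VC dimension at most $d$, where $d\ge1$. A *rule* is a member of $\mathcal G$, the complement of a member, $\emptyset$, or $\mathcal X$. For a rule $h$, write $S\cap h=\{i\in S:X_i\in h\}$.

Offline conformal selection picks a threshold on conformal $p$-values, which corresponds to $d=1$. Richer classes allow the predictive model itself to be chosen in hindsight.

A *weighted classification oracle* takes finitely many points with real weights and returns a member of $\mathcal G$ of maximal total weight, breaking ties in a fixed way. Two calls suffice to maximize over all rules.

**Definition 2.** Fix a nominal level $q\in(0,1)$ and let $r_i=q-Z_i$. The *surplus* of $S$ is
$$r(S)=q|S|-Z(S)=\mathrm{TP}(S)-(1-q)|S|.$$
The *regret* at timestep $t$ is $\mathrm{Reg}_t=\max_h r([t]\cap h)-r(\mathcal R_t)$, where $h$ ranges over rules.

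Thus $\mathrm{FDP}(S)\le q$ exactly when $r(S)\ge0$. We compete in surplus during the stream, and in true selections subject to $\mathrm{FDP}\le q$ at its end. The second benchmark cannot be met at all timesteps.

**Example 3.** Let $q=1/2$ and use thresholds on a score. Three groups arrive in turn:

1. $k$ non-nulls with score 3;
2. $2k$ candidates with score 1, of which three quarters are null;
3. $5k$ candidates with score 2, of which three fifths are null.

Each group is shuffled, so selections from it follow its null fraction up to $o(k)$ candidates. The best valid threshold makes $1.5k$ true selections after the second group and $3k$ after the third. Matching the first figure exhausts the surplus. Only $o(k)$ members of the third group are then affordable.

## 3 Method

RS-ARC has three components:

1. **Splitting.** Select a random pilot sample from a pool, and use its outcomes to divide the rest into a promising part and an unpromising part.
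2. **Screening.** Repeat on the promising part while doubling the sampling rate, until the rate reaches one.
3. **Rescreening.** Screen the waitlist again on time blocks of geometrically growing length.

The key is an *asymmetric* guarantee for one screening (Lemma A.3). On a pool of size $n$ and for any $\gamma>0$, the selections lose $\tilde O(\gamma n)$ surplus within any rule, and the remainder holds $\tilde O(d/\gamma)$. The first error is irreversible, but it is linear in $n$ and can be far below $\sqrt n$. It therefore adds up well over many small pools. The second error does not accumulate, because rescreening a merged block replaces the errors of its parts by a single one.

Given $\delta\in(0,1)$, set
$$\ell_t=2+\lfloor\log_2t\rfloor,\quad \beta_t=\frac{\delta}{7(t+1)^4},\quad L_t=\Big\lceil\log\frac{3(t+1)^d}{\beta_t}\Big\rceil,\quad K_t=4320\,\ell_t^2L_t .$$
Let $\nu(m)$ be the largest power of two dividing $m$. The notation $\tilde O$ hides polynomial factors in $\log(2t/\delta)$. The subroutine SCREEN is given in Appendix A.

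> **Algorithm 1: RS-ARC**
>
> **Require:** $q$, $\delta$, $\Delta$, $d$, an oracle for $\mathcal G$, and a positive nonincreasing sequence $(\gamma_t)$.
>
> 1. Set $t_0=0$, $t_1=1$, and $t_{m+1}=t_m+\Delta\ell_{t_m}$ for $m\ge1$.
> 2. At timestep $t_m$, let $P_m$ be the unselected candidates in the block $I_m=(t_{m-\nu(m)},t_m]$.
> 3. Run SCREEN$(P_m,\gamma_{t_m})$ with the parameters of timestep $t_m$. Its at most $\ell_{t_m}$ selection rounds take place at timesteps $t_m,t_m+\Delta,t_m+2\Delta,\dots$
> 4. At each timestep $t$, output the set $\mathcal R_t$ of all candidates selected so far.

**Theoretical guarantee.** Define
$$A_t=7\ell_t^3\sum_{i\le t}\gamma_i,\qquad B_t=\frac{3\ell_t^3K_t}{\gamma_t}+2\Delta\ell_t .$$

**Theorem 4.** *Let $\mathcal G$ have VC dimension at most $d$. RS-ARC is an ARC procedure with feedback delay $\Delta$. Against any adversary, with probability at least $1-\delta$, for all $t$ and all rules $h$,*
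$$r(\mathcal R_t\cap h)\ge-A_t,\qquad r(\mathcal W_t\cap h)\le A_t+B_t,\qquad \mathrm{Reg}_t\le2A_t+B_t .$$
*For $\gamma_t=\sqrt{d/t}$, we have $A_t=\tilde O(\sqrt{dt})$ and $B_t=\tilde O(\sqrt{dt}+\Delta)$. The first $t$ timesteps use $\mathrm{poly}(t,1/\delta)$ oracle calls and arithmetic operations.*

The proof is in Appendix B.1.

**Remark 5.** The first inequality gives $\mathrm{FDP}(\mathcal R_t)\le q+A_t/|\mathcal R_t|$ whenever $\mathcal R_t\neq\emptyset$, and likewise within every rule. The third gives $\mathrm{FDP}(\mathcal R_t)\le q$, without slack, whenever some rule has surplus at least $2A_t+B_t$. By the second, any rule with $\mathrm{FDP}([t]\cap h)=q'<q$ satisfies
$$|\mathcal R_t\cap h|\ge(1-q'/q)\,|[t]\cap h|-(A_t+B_t)/q .$$

**Remark 6.** Both feedback and slack are needed. Consider an all-null stream and an all-non-null stream with the same features. Without feedback they are indistinguishable, and with feedback they are indistinguishable until the first selection. Exact FDR control on the first stream forces $\mathbb P(\mathcal R_t\ne\emptyset)\le q$, so the power on the second is at most $q$.

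**Extension to the end of the stream.** Once arrivals stop, the accumulated surplus can be spent.

**Theorem 7.** *In the setting of Theorem 4, suppose arrivals end at a finite stopping time $\tau$, which need not be announced in advance. After the pending outcomes arrive, at most $\ell_\tau^3$ further rounds of selection and feedback produce $\mathcal R^+\supseteq\mathcal R_\tau$ such that, with probability at least $1-2\delta$,*
$$Z(\mathcal R^+)\le q|\mathcal R^+|+A_\tau+E_\tau,$$
$$\mathrm{TP}(\mathcal R^+)\ge\max\{\mathrm{TP}([\tau]\cap h):\ h\text{ a rule},\ \mathrm{FDP}([\tau]\cap h)\le q\}-2E_\tau .$$
*Here $E_\tau=C\sqrt{\ell_\tau L_\tau\tau}=\tilde O(\sqrt{d\tau})$, with $C$ an absolute constant.*

The proof is in Appendix B.2. For thresholds on conformal $p$-values, this benchmark is at least the yield of offline conformal selection whenever the latter has FDP at most $q$.

## 4 Lower Bounds

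Both results below hold even for procedures that know the horizon $T$ and see each selected outcome instantly. Write $\kappa=q(1-q)$.

**Theorem 8.** *Suppose $\mathcal G$ shatters $d$ points and $T\ge d$. Every ARC procedure satisfies the following.*

*(i) On some i.i.d. stream, $\mathbb E\,\mathrm{Reg}_T\ge\kappa\sqrt{dT}/100$.*

*(ii) Let $d\le A\le\sqrt{\kappa dT}/200$. If $\mathbb E\,r(\mathcal R_T\cap h)\ge-A$ for all i.i.d. streams and rules, then $\mathbb E\,r(\mathcal W_T\cap h)\ge2^{-14}\kappa dT/A$ for some i.i.d. stream and rule.*

Taking $d=T$ in (i) shows that infinite VC dimension forces linear regret. Together with Theorem 4, *sublinear worst-case regret is possible exactly for VC classes*. For fixed $q$, Theorem 4 with a constant $\gamma_t$ also matches the tradeoff in (ii), up to logarithmic factors and the delay term.

**Theorem 9.** *Let $\mathcal X=[d]\times[0,1]$, and let $\mathcal G$ consist of the sets $\{(j,x):x\ge a_j\}$ with $a\in\mathbb R^d$. This class has VC dimension $d$. Suppose a procedure never selects a candidate more than $w\ge1$ timesteps after its arrival. For $T\ge2(w+d)$, some fixed stream gives*
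$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\kappa T}{128\sqrt{\lceil w/d\rceil}} .$$

Regret of order $\sqrt{dT}$ therefore requires waiting times comparable to the length of the stream. The proofs are in Appendix B.3.

## 5 Related Work

**Selection with feedback.** Lu et al. (2025) use feedback for conformal selection under exchangeability. Humbert et al. (2025) bound the FDP on arbitrary sequences, with a slack that depends on the number of selections, and prove optimality under stochastic assumptions. Lee et al. (2025) obtain square-root bounds on regret and excess false selections against an adversary, for a finite grid of thresholds. These methods decide immediately, so Theorem 9 applies to them.

**Apple tasting.** Feedback on accepted items only is the model of Helmbold et al. (2000), who also study asymmetric mistake bounds. Raman et al. (2024) characterize its agnostic regret by the Littlestone dimension.

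The closest result to ours is that of Devale et al. (2026). They obtain regret $\tilde\Theta(\sqrt{dn})$ when the learner chooses the order of a fixed pool of $n$ items. Applying this to consecutive batches of size $w$ gives $\tilde O(w+t\sqrt{d/w})$ at general timesteps, which is at best $\tilde O(d^{1/3}t^{2/3})$. Theorem 4 achieves $\tilde O(\sqrt{dt})$ on every prefix of an adaptive stream when the delay is constant.

Other routes around the Littlestone dimension assume a labeled random preview (Livni & Singla, 2026) or i.i.d. features (Buzaglo & Hazan, 2026). In standard adversarial online learning, an optimization oracle does not in general give efficient algorithms (Hazan & Koren, 2016).

**Techniques.** PASS combines a balancing step in the style of Blackwell (1956), random playout (Rakhlin et al., 2012), an offset term (Rakhlin & Sridharan, 2014), and a Bernoulli race (Dughmi et al., 2017). The block schedule follows Bentley & Saxe (1980). The within-rule guarantees are in the spirit of Hébert-Johnson et al. (2018). Theorem 7 uses policy elimination (Dudík et al., 2011), and Theorem 9 adapts the block construction of Ben-David et al. (2009).

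## 6 Conclusion

With a waitlist and prompt feedback on selections, adversarial streams have the same minimax regret as i.i.d. streams, up to logarithmic factors, at any fixed nominal level.

**Limitations.** Unlike OCS-ARC, RS-ARC needs feedback and has an additive slack. Waitlisted candidates must remain available. Exact oracles are expensive for many classes, and we claim no running-time bound in Theorem 7. The constants and logarithmic factors are large, and we report no experiments.

---

# APPENDIX

## A Subroutines

Fix a timestep $t$ and drop it from $\ell,\beta,L,K$. All pools have at most $t$ members, and their outcomes are fixed before the subroutine starts. Probabilities refer to the subroutine's own randomness.

By Sauer's lemma, the rules induce at most $3(t+1)^d$ subsets of a pool. A union bound over rules therefore turns a failure probability $e^{-L}$ into at most $\beta$.

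We also use the following consequence of $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality. If $\lambda>0$ and $(U_i)$ is a finite adapted sequence with $|\lambda U_i|\le1$, then with probability at least $1-e^{-L}$,
$$\sum_i\big(U_i-\mathbb E[U_i\mid\text{past}]\big)\le\lambda\sum_i\mathbb E[U_i^2\mid\text{past}]+L/\lambda. \tag{1}$$

### A.1 PASS

The input is a pool $D$, relabeled $1,\dots,m$, with values $z_i\in[-2,2]$ and a parameter $0<\lambda\le1/4$. Independently, each member is a *training* point with probability $\pi>0$, a *target* with probability $\pi_0\ge1/2$, or neither. Only the values of training points are read.

For $G=(G^+,G^-)\in\mathbb R^D\times\mathbb R^D$, define the convex function
$$F(G)=\Big(\max_{s\in\{+,-\},\,h}\ \sum_{i\in D\cap h}(\lambda G_i^s-16\pi\lambda^2)-L\Big)_+ .$$
Four oracle calls find a maximizer $(s,h)$.

Let $\omega^{>i}$ be a random vector with independent coordinates $(j,s)$. For $j\le i$ they are zero. For $j>i$ they equal $4$ or $-4$ with probability $\pi/2$ each, and zero otherwise.

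PASS starts from $G=0$ and treats $i=1,\dots,m$ in order:

1. Make up to $M=\lceil t/\beta\rceil$ trials. Each draws a fresh $\omega^{>i}$ and finds the maximizer $(s,h)$ at $G+\omega^{>i}$. A trial *succeeds* if $F(G+\omega^{>i})>0$ and $X_i\in h$.
2. At the first success, *keep* $i$ if $s=-$ and *discard* it if $s=+$. If no trial succeeds, discard it.
3. Put $(x_i^+,x_i^-)=(-z_i,0)$ if $i$ is kept, and $(0,z_i)$ otherwise. If $i$ is a training point, set $(G_i^+,G_i^-)=(x_i^+,x_i^-)$.

**Lemma A.1.** *Let $D^\circ$ be the set of targets, divided into $D^\circ_{\rm keep}$ and $D^\circ_{\rm disc}$. With probability at least $1-6\beta$, for all rules $h$,*
$$\max\{-z(D^\circ_{\rm keep}\cap h),\ z(D^\circ_{\rm disc}\cap h)\}\le96\lambda|D^\circ\cap h|+\frac{15L}{\lambda\pi}.$$

*Proof.* Let $\Phi_i(G)=\mathbb EF(G+\omega^{>i})$. Condition on the state $G$ before step $i$. Let $x$ be the vector with entries $x_i^\pm$ at position $i$ and zeros elsewhere.

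Where $F>0$, a subgradient of $F$ is $\lambda$ times the indicator of $D\cap h$ in block $s$, for the maximizer $(s,h)$. Where $F=0$, zero is a subgradient. Averaging over $\omega^{>i}$ gives a subgradient $g$ of $\Phi_i$ at $G$ with $g_i^+=\lambda a$ and $g_i^-=\lambda c$. Here $a$ and $c$ are the probabilities that one trial succeeds with $s=+$ and $s=-$.

Put $\theta=(1-a-c)^M$. Since $(a+c)\,\mathbb P(\text{keep})=c(1-\theta)$,
$$\mathbb E\langle g,x\rangle=\lambda z_i\big(c-(a+c)\mathbb P(\text{keep})\big)=\lambda z_ic\theta\le1/M .$$

Let $\mathbf e$ be the coordinate vector supporting $x$, and put
$$\chi(u)=\tfrac12\Phi_i(G+u\mathbf e)+\tfrac12\Phi_i(G-u\mathbf e)-\Phi_i(G).$$
This function is convex and even, with $\chi(0)=0$. The subgradient inequality at $G-x$ gives
$$\Phi_i(G+x)-\Phi_i(G)-\langle g,x\rangle\le2\chi(|z_i|)\le\chi(4).$$
Jensen's inequality in the other coordinate of position $i$ gives $\pi\chi(4)\le\Phi_{i-1}(G)-\Phi_i(G)$.

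The status of $i$ is independent of $G$ and of the decision on $i$. Hence the expected value of $\Phi_i$ after step $i$ is at most $\Phi_{i-1}(G)+1/M$.

Each noise coordinate $\omega$ satisfies $\mathbb Ee^{\lambda\omega}\le e^{16\pi\lambda^2}$. Using $u_+\le e^u$, we get $\Phi_0(0)\le2\beta$. The final state thus has $\mathbb EF(G)\le3\beta$, so $F(G)\le1$ except with probability $3\beta$.

Let $\xi_i$ and $\zeta_i$ indicate training points and targets. On this event, for all $(s,h)$,
$$\sum_{i\in D\cap h}\xi_ix_i^s\le16\pi\lambda|D\cap h|+2L/\lambda .$$
Apply (1) to $U_i=x_i^s(\zeta_i\pi/\pi_0-\xi_i)$ for $i\in D\cap h$. These variables have conditional mean zero, conditional second moment at most $8\pi$, and $|U_i|\le2$. Except with further probability $2\beta$, for all $(s,h)$,
$$\sum_{i\in D^\circ\cap h}x_i^s\le24\lambda|D\cap h|+\frac{3L}{\lambda\pi}.$$
Finally, (1) with $U_i=-\zeta_i$ and parameter $1/2$ gives $|D\cap h|\le4|D^\circ\cap h|+8L$ for all $h$, except with probability $\beta$. Since $192\lambda L\le12L/(\lambda\pi)$, the claim follows. □

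### A.2 SPLIT

The error in Lemma A.1 scales with the size of a rule in the whole pool. Repeating PASS with a decreasing margin removes this dependence on the kept side.

SPLIT$(Q,y,p,\eta)$ takes $y\in\{r,-r\}$, $0<p\le1/2$ and $0<\eta\le1/\ell$.

1. Color the members of $Q$ independently. Each of the colors $1,\dots,\ell$ has probability $p/\ell$, and color $0$ has probability $1-p$. Select all members of nonzero color, called *pilots*, and wait for their outcomes.
2. Put $D_0=Q$ and $s_k=(\ell+1-k)\eta$. For $k=1,\dots,\ell$, run PASS on $D_{k-1}$ with
$$z=y-s_k,\qquad \lambda=\eta/288,\qquad \pi=\frac{p}{\ell-(k-1)p}.$$
Training points have color $k$ and targets have color $0$. Let $D_k$ be the kept members whose color is not $k$.
3. Return $Q_{\rm keep}=D_\ell$ and the set $Q_{\rm disc}$ of all other members of color $0$.

**Lemma A.2.** *With probability at least $1-6\ell\beta$, for all rules $h$,*
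$$(y-\eta)(Q_{\rm keep}\cap h)\ge-\frac K{\eta p},\qquad y(Q_{\rm disc}\cap h)\le2\ell\eta|Q|+\frac K{\eta p}.$$

*Proof.* Condition on which members have colors $1,\dots,k-1$ and on the randomness of earlier passes. This fixes $D_{k-1}$. Its colors remain independent, with training probability $\pi\ge p/\ell$ and target probability at least $1/2$. So Lemma A.1 applies to every pass. Assume its conclusion holds in all of them.

Fix $h$. Let $D_k^\circ$ be the color-$0$ part of $D_k$, and set
$$u_k=|D_k^\circ\cap h|,\qquad J_k=(y-s_k)(D_k^\circ\cap h),\qquad E_0=\frac K{\ell\eta p}.$$
The error bound for pass $k$ is at most $\eta u_{k-1}/3+E_0$. The kept side of pass $k$ and the discarded side of pass $k+1$ give
$$J_k\ge-\tfrac13\eta u_{k-1}-E_0,\qquad J_{k+1}\ge J_k+\eta u_k-\tfrac13\eta u_k-E_0. \tag{2}$$

Suppose $u_k<u_{k-1}/2$ for all $k\le\ell-1$. Since $u_0\le t<2^{\ell-1}$, we get $u_{\ell-1}=0$ and hence $J_\ell=0$.

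Otherwise, $u_k\ge u_{k-1}/2$ for some $k\le\ell-1$, and (2) gives $J_{k+1}\ge-2E_0$. Each later step loses at most $E_0$. In both cases $J_\ell\ge-\ell E_0$, which is the first claim.

For the second claim, sum the discarded-side bounds over the passes. The discarded sets are disjoint and $s_k\le\ell\eta$, so
$$y(Q_{\rm disc}\cap h)\le\ell\eta|Q|+\ell\big(\eta|Q|/3+E_0\big).\qquad\square$$

### A.3 SCREEN

SCREEN$(P,\gamma)$ proceeds as follows, with $n=|P|$.

1. If $n<\ell K/\gamma$, select nothing and stop. Otherwise put $\varepsilon=K/(\gamma n)$ and $Q=P$. Let $p$ be the smallest of $1,\frac12,\frac14,\dots$ that is at least $\min(1,\ell\gamma)$.
2. While $p<1$, put $\eta=\max(\varepsilon,\gamma/p)$ and do the following.
   - If $\varepsilon\ge\gamma/p$, run SPLIT$(Q,r,p,\eta)$ and *advance* $Q_{\rm keep}$.
   - Otherwise, run SPLIT$(Q,-r,p,\eta)$ and advance $Q_{\rm disc}$.
   - Return the other non-pilots to the waitlist, replace $Q$ by the advanced set, and double $p$.
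3. When $p=1$, select all of $Q$.

**Lemma A.3.** *SCREEN uses at most $\ell$ selection rounds. With probability at least $1-7\ell^2\beta$, the set $S$ selected in each round and the final unselected set $P'$ satisfy, for all rules $h$,*
$$r(S\cap h)\ge-7\ell\gamma n,\qquad r(P'\cap h)\le3\ell^2K/\gamma .$$

*Proof.* The case $n<\ell K/\gamma$ is immediate. Otherwise the initial $p$ is at least $1/n$, which bounds the number of rounds. Every call has $\eta\le1/\ell$. Assume the conclusion of Lemma A.2 holds in every call.

We claim that at the start of each round,
$$p\,(r-\varepsilon)(Q\cap h)\ge-6\ell\gamma n\quad\text{for all }h. \tag{3}$$
Initially this holds because $p\le2\ell\gamma$ and $r_i-\varepsilon\ge-2$. For later rounds, consider the two cases, noting that $\varepsilon n=K/\gamma$.

(i) Suppose $\eta=\varepsilon\ge\gamma/p$. Within any rule, the advanced set has $(r-\varepsilon)$-sum at least $-K/(\varepsilon p)=-\gamma n/p$. The returned set has surplus at most $2\ell\varepsilon n+\gamma n/p\le3\ell K/\gamma$.

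(ii) Suppose $\eta=\gamma/p>\varepsilon$. Within any rule, the returned set has surplus at most $K/(\eta p)=K/\gamma$. The advanced set has $(r-\varepsilon)$-sum at least $-2\ell\eta n-2\varepsilon n\ge-3\ell\gamma n/p$.

In both cases, doubling $p$ gives (3). Summing over the returned sets gives the bound on $P'$.

Each round selects the members of $Q$ independently with probability $p$. Apply (1) to $U_i=-r_i\mathbb 1\{i\in S\}$ with parameter $\varepsilon$. Except with probability $\beta$, for all $h$,
$$r(S\cap h)\ge p\,(r-\varepsilon)(Q\cap h)-L/\varepsilon .$$
By (3) and $L/\varepsilon\le\gamma n$, this is at least $-7\ell\gamma n$. The total failure probability is at most $\ell(6\ell\beta+\beta)\le7\ell^2\beta$. □

## B Omitted Proofs

### B.1 Proof of Theorem 4

Screening $m$ ends before timestep $t_{m+1}$, so screenings do not overlap. Selections are never withdrawn, and rounds are $\Delta$ apart, so Definition 1 is met. A screening that starts at time $t$ makes at most $4\ell_t^2t\lceil t/\beta_t\rceil$ oracle calls, which gives the running-time claim.

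Screening $m$ uses fresh randomness on candidates that have already arrived, and ignores later arrivals. Lemma A.3 therefore applies conditionally on the past, whatever the adversary does. Since $\ell_t\le t+1$, all screenings succeed except with probability at most $\sum_{t\ge1}\delta/(t+1)^2<\delta$. Work on this event. Fix $t$ and $h$, and let $m$ satisfy $t_m\le t<t_{m+1}$.

**Selected candidates.** Blocks $I_k$ with the same value of $\nu(k)$ are disjoint. Since $m\le t$, each candidate lies in at most $\ell_t$ of $I_1,\dots,I_m$. Also $\gamma_{t_k}\le\gamma_i$ for $i\in I_k$. Any union $S$ of selection rounds made by time $t$ thus satisfies
$$r(S\cap h)\ge-7\ell_t^2\sum_{k\le m}\gamma_{t_k}|I_k|\ge-7\ell_t^3\sum_{i\le t}\gamma_i=-A_t. \tag{4}$$
Taking $S=\mathcal R_t$ proves the first inequality.

**Waitlisted candidates.** Start from $k=m-1$ and repeatedly replace $k$ by $k-\nu(k)$ until it reaches zero. This partitions $[t_{m-1}]$ into at most $\ell_t$ blocks $I_k$.

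For such a $k$ and any $k<k'\le m-1$, we have $k'-k<\nu(k)$. Hence $\nu(k')=\nu(k'-k)\le k'-k$, so $I_{k'}$ is disjoint from $I_k$. Just before screening $m$, the unselected part of $I_k$ is therefore exactly the remainder of screening $k$. Its surplus within $h$ is at most $3\ell_t^2K_t/\gamma_t$.

There are at most $2\Delta\ell_t$ candidates in $(t_{m-1},t]$. Let $S$ be the set selected by screening $m$ up to time $t$. We have shown that
$$r\big((\mathcal W_t\cup S)\cap h\big)\le B_t .$$
Subtracting $r(S\cap h)$ and using (4) proves the second inequality.

The regret bound follows from the identity
$$r([t]\cap h)-r(\mathcal R_t)=r(\mathcal W_t\cap h)-r(\mathcal R_t\cap h^c).\qquad\square$$

### B.2 Proof of Theorem 7

Abandon any unfinished screening, condition on the past, and use the parameters of timestep $\tau$. Put $W=\mathcal W_\tau$, $n=|W|$ and $b=r(\mathcal R_\tau)+A_\tau$. The budget $b$ is observed. It is nonnegative on the event of Theorem 4, and if it is negative we select nothing.

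Let $\mathcal C\subseteq[0,1]^W$ be the convex hull of the indicators of the sets $W\cap h$. Define
$$\rho(f)=\frac1n\sum_ir_if_i,\qquad \bar f=\frac1n\sum_if_i,$$
$$\psi(v)=\max\{\rho(f):f\in\mathcal C,\ \bar f=v\},\qquad g(v)=-b/n-\psi(v).$$
The function $g$ is convex on $[0,1]$ with $g(0)\le0$. It is 1-Lipschitz, as one sees by mixing any $f$ with the all-zero or all-one vector. Let $v^*=\max\{v:g(v)\le0\}$.

We construct $S\subseteq W$ such that, with probability at least $1-\delta$,
$$r(S)\ge-b-E_\tau,\qquad |S|\ge nv^*-E_\tau. \tag{5}$$
If $n<4\ell L$, then $S=\emptyset$ suffices. Assume otherwise.

Order $W$ uniformly at random. By Hoeffding's (1963) inequality, an average of $m$ draws without replacement from numbers in $[-1,1]$ deviates from its mean by more than $\sqrt{2L/m}$ with probability at most $2e^{-L}$. The same holds for independent variables in $[-1,1]$. Hence, except with probability $4n^2\beta$, on every segment $I$ of the order and for every $f\in\mathcal C$, the averages of $r_if_i$ and $f_i$ are within $\sqrt{2L/|I|}$ of $\rho(f)$ and $\bar f$. Condition on such an order.

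**One round.** A round of index $j\ge0$ takes a nonempty compact convex set $\mathcal C'\subseteq\mathcal C$. It uses the next segment $I$ of $m_j=2^jL$ candidates. Put $\mu=2^{-j/2}$ and $e_j=4\mu$.

Let $f$ maximize $\sum_{i\in I}\log(f_i+\mu)$ over $\mathcal C'$. Select each $i\in I$ independently with probability $p_i=(f_i+\mu)/(1+\mu)$, and call the selected set $S_I$. Then $p_i\ge\mu/2$ and $|p_i-f_i|\le\mu$. First-order optimality gives
$$\sum_{i\in I}\frac{f_i'}{p_i}\le\sum_{i\in I}\frac{f_i'+\mu}{f_i+\mu}\le m_j\qquad\text{for all }f'\in\mathcal C'.$$

Define $\hat\rho(f')=m_j^{-1}\sum_{i\in S_I}r_if_i'/p_i$. Applying (1) to both signs, with parameter $\mu/2$, gives
$$\Big|m_j\hat\rho(f')-\sum_{i\in I}r_if_i'\Big|\le\frac\mu2\sum_{i\in I}\frac{f_i'}{p_i}+\frac{2L}\mu$$
for all rule indicators $f'$, except with probability $2\beta$. Each one-sided inequality is affine in $f'$, so the bound extends to $\mathcal C$.

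Now use $L=\mu^2m_j$, and apply Hoeffding's inequality to $r(S_I)$ and $|S_I|$. Except with probability $4\beta$ in total,
$$\sup_{\mathcal C'}|\hat\rho-\rho|\le e_j,\qquad r(S_I)\ge m_j(\rho(f)-e_j),\qquad |S_I|\ge m_j(\bar f-e_j). \tag{6}$$
Assume (6) holds in every round. If a stated bound below on $v$ or on the number of probes would be violated, the procedure simply stops.

**One probe.** A *probe of $v$ at depth $k$* starts from $\mathcal C_0=\{f\in\mathcal C:\bar f=v\}$. For $j=0,\dots,k$, it runs a round of index $j$ on $\mathcal C_j$ and sets
$$\mathcal C_{j+1}=\Big\{f\in\mathcal C_j:\hat\rho(f)\ge\max_{\mathcal C_j}\hat\rho-2e_j\Big\}.$$
By (6), a maximizer of $\rho$ on $\mathcal C_0$ is never removed, and $\rho\ge\psi(v)-4e_j$ on $\mathcal C_{j+1}$. In particular, $\rho\ge\psi(v)-6e_j$ on $\mathcal C_j$, including for $j=0$.

The last round yields the estimate $\hat g=-b/n-\max_{\mathcal C_k}\hat\rho$, with $|\hat g-g(v)|\le e_k$. The probe uses fewer than $2m_k$ candidates.

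**Approaching $v^*$ from above.** Stage $k$ starts with $v_k\ge v^*$ and $g(v_k)\le10e_k$. Initially $v_0=1$. The stage probes $v_k-u$ at depth $k$ for $u=0,\frac1n,\frac2n,\frac4n,\dots$, until $\hat g\le6e_k$. The last value probed becomes $v_{k+1}$, so $g(v_{k+1})\le7e_k\le10e_{k+1}$.

No probe falls below $v^*$. Indeed, an unsuccessful probe has $g(v_k-u)>5e_k$.

- If $u=0$, the Lipschitz property gives $v_k-v^*>5e_k\ge1/n$.
- If $u>0$ and $v_k-2u<v^*$, then $v_k-u$ lies in the lower half of $[v^*,v_k]$. Convexity gives $g(v_k-u)\le5e_k$, a contradiction.

Thus a stage has at most $\ell$ probes. By convexity, each is at a value $v\ge v^*$ with $g(v)\le10e_k$.

Run stages $0,\dots,k^*$, where $k^*$ is maximal with $4\ell m_{k^*}\le n$. They use fewer than $n$ candidates. Then take any $f$ surviving the last probe, and select each unused candidate independently with probability $f_i$. This $f$ has $\bar f\ge v^*$ and $\rho(f)\ge-b/n-11e_{k^*}$.

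**Accounting.** A round of index $j$ has surplus at least $-m_j(b/n+17e_j)$ and size at least $m_j(v^*-e_j)$. Summing $m_je_j=4\sqrt{Lm_j}$ over all rounds gives
$$O\big(\ell\sqrt{Lm_{k^*}}\big)=O\big(\sqrt{\ell Ln}\big).$$
Since $m_{k^*}>n/(8\ell)$, the final selection adds an error of at most $11ne_{k^*}+2\sqrt{2Ln}=O(\sqrt{\ell Ln})$, except with probability $2\beta$. There are at most $\ell^3$ rounds. The total failure probability is at most $(4n^2+4n+2)\beta\le\delta$. This proves (5).

**Comparison with the best rule.** Put $\mathcal R^+=\mathcal R_\tau\cup S$. The first claim of the theorem follows from (5). For the second, let $r([\tau]\cap h)\ge0$. Theorem 4 gives
$$r(W\cap h)=r([\tau]\cap h)-r(\mathcal R_\tau)+r(\mathcal R_\tau\cap h^c)\ge-b .$$
Move from the indicator of $W\cap h$ toward the all-one vector, and let $f$ be the last point with $n\rho(f)\ge-b$. Then $\bar f\le v^*$.

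If $f$ is the all-one vector, (5) gives $\mathrm{TP}(S)\ge\mathrm{TP}(W)-E_\tau$. Otherwise $n\rho(f)=-b$, and
$$\mathrm{TP}(S)=r(S)+(1-q)|S|\ge\sum_{i\in W}(1-Z_i)f_i-2E_\tau .$$
In both cases $\mathrm{TP}(S)\ge\mathrm{TP}(W\cap h)-2E_\tau$. Adding $\mathrm{TP}(\mathcal R_\tau)$ finishes the proof. □

### B.3 Proofs of Theorems 8 and 9

A *cell* is a set of candidates whose indicators $Z_i$ are independent Bernoulli$(q-\sigma\varepsilon)$, where $\sigma\in\{\pm1\}$ and $0<\varepsilon\le\kappa/2$. Different cells have independent uniform signs and independent outcomes. Write $\mathbb E_\pm$ for expectation given the sign of the cell in question.

Given the signs and features, whether $i$ is selected is independent of $Z_i$. Each selected or waitlisted member of a cell therefore contributes $\sigma\varepsilon$ to the corresponding expected surplus.

**Lemma B.1.** *Suppose that, up to a given time, the procedure learns about $\sigma$ only through the cell's outcomes. Let $N$ count the selections from the cell by then, and let $N'$ count those among $m$ designated members. With $n_0=\min\{m/4,\ \kappa/(64\varepsilon^2)\}$,*
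$$\frac{\mathbb E_-N}{n_0}+\frac{2\,\mathbb E_+(m-N')}m\ge1 .$$

*Proof.* We may assume $\mathbb E_-N\le n_0$. One outcome contributes Kullback–Leibler divergence at most
$$\frac{4\varepsilon^2}{(q-\varepsilon)(1-q+\varepsilon)}\le\frac{8\varepsilon^2}\kappa .$$
By the chain rule and Pinsker's inequality, the two laws of the observed history are within total variation $(4\varepsilon^2\mathbb E_-N/\kappa)^{1/2}\le1/4$. Hence $\mathbb E_+N'\le\mathbb E_-N'+m/4\le m/2$. □

*Proof of Theorem 8.* Draw the features uniformly from $d$ shattered points, with one cell per point. Given the signs, the stream is i.i.d.

Put $m=\lfloor T/d\rfloor\ge T/(2d)$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). So each cell has at least $m$ members with probability at least $1/2$.

Let $h$ contain exactly those shattered points whose sign is positive. Put $a_1=-\mathbb E\,r(\mathcal R_T\cap h^c)$ and $a_2=\mathbb E\,r(\mathcal W_T\cap h)$, both of which are nonnegative. Apply Lemma B.1 conditionally on the features and sum over cells:
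$$a_1/n_0+2a_2/m\ge\varepsilon d/4 .$$

For (i), take $\varepsilon=\kappa/(4\sqrt m)$. Then $n_0=m/4$, so
$$\mathbb E\,\mathrm{Reg}_T\ge a_1+a_2\ge\varepsilon dm/16\ge\kappa\sqrt{dT}/100 .$$

For (ii), take $\varepsilon=\kappa d/(512A)$. The assumed range of $A$ gives $\varepsilon\le\kappa/2$ and $n_0=\kappa/(64\varepsilon^2)$. Since $a_1\le A$, we have $a_1/n_0\le\varepsilon d/8$. Therefore $a_2\ge\varepsilon dm/16\ge2^{-14}\kappa dT/A$.

In each case, some fixed choice of signs attains the average. □

*Proof of Theorem 9.* Put $m=\lceil w/d\rceil$ and $\varepsilon=\kappa/(4\sqrt m)$. Divide time into epochs of length $2md$, with arrivals cycling through the groups $j=1,\dots,d$. Group $j$ in epoch $k$ is a cell with sign $\sigma_{j,k}$ and common feature $(j,x_{j,k})$, where
$$x_{j,1}=\tfrac12,\qquad x_{j,k+1}=x_{j,k}-\sigma_{j,k}2^{-k-1}.$$
Let $a_j$ be the value reached after the last, possibly incomplete, epoch. Then $x_{j,k}-a_j$ has sign $\sigma_{j,k}$, so one rule contains exactly the positive cells.

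In a complete epoch, the first $m$ members of each cell reach their waiting limit before the epoch is over. No feature seen by then depends on the cell's sign. Lemma B.1 applies with $n_0=m/4$, so the cell contributes expected regret at least
$$\frac\varepsilon2\big(\mathbb E_-N+\mathbb E_+(m-N')\big)\ge\frac{\varepsilon m}8 .$$
There are at least $T/(4m)$ such cells, and all other cells contribute nonnegatively. The expected regret is thus at least $\varepsilon T/32$. The stream does not depend on the procedure, so some fixed realization attains this bound. □
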